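# How Precisely Can $T$ Periods Identify a Stochastic Frontier with Many Efficient Firms?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the panel stochastic frontier model of Horrace, Jung and Lee (2021), in which a fixed share of firms is fully efficient. Each firm's noise has its own unknown, possibly nonstationary law, with mean zero, a bounded moment of order $q>2$, and strong mixing coefficients at most $c\rho^k$. We determine the worst-case diameter of the identified set for the frontier when the slope is known and the number of firms is unlimited. With no separation between efficient and inefficient firms, it has exact order $(\log T)^{3/2}/T^2$. With a fixed gap, it is $\rho^{(1+o(1))T/\log_2T}$. We also locate the largest markets in which oracle estimation is possible. Given a fixed gap and a $\sqrt{NT}$-consistent slope estimator, the sharp threshold is $\log N\sim2\log(1/\rho)\,T/\log_2T$.

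Keywords: Panel Data, Stochastic Frontier, Zero Inefficiency, Partial Identification, Strong Mixing, Lower Bound.

# 1 Introduction

Stochastic frontier (SF) models measure all inefficiencies from one frontier, so an error in the frontier is passed on to every firm. With $N$ firms and $T$ periods, Schmidt and Sickles (1984) estimate it by the largest firm effect. The error bound $(\log N)/\sqrt T$ for this estimator (Park, Sickles and Simar, 1998) gains nothing from a larger market. Horrace, Jung and Lee (HJL, 2021) show that a larger market does help when a positive share of firms is fully efficient. Their adaptive LASSO estimates the frontier at rate $\sqrt{NT}$, as if those firms were known, even though the noise may be serially dependent and differently distributed across firms.

That result has two restrictions. The market must satisfy $NT^{1-q/2}(\log T)^{2q}\to0$, where $q$ is the number of finite moments. The tuning conditions also require the smallest positive inefficiency $\eta$ to exceed $T^{-1/2}$ by a power of $N$. We ask how precisely any method can locate the frontier when these restrictions are lifted.

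Earlier answers to related questions rely on more knowledge of the noise. Kumbhakar, Parmeter and Tsionas (2013) give a parametric model with efficient firms, and Rho and Schmidt (2015) examine its identification. The closest work is Carpentier, Delattre, Roquain and Verzelen (2021) on the smallest of many normal means. For independent Gaussian noise and no gap, their results give the minimax rate $T^{-1/2}(\log N)^{-3/2}$, which vanishes as $N\to\infty$. Kotekal and Gao (2024) treat the two-sided problem.

In short panels, serially independent noise reveals $T$ moments of the individual effects. Tian, Kong and Valiant (2017) exploit this for binary data, and Arellano and Bonhomme (2012) obtain identification under moving-average restrictions. Chernozhukov, Fernández-Val, Hahn and Newey (2013) and Davezies, D'Haultfœuille and Laage (2021) study how identified sets shrink with $T$ in nonlinear panels. A mixing bound supplies neither a known noise law nor exact independence at any lag. We know of no earlier determination of the identified set's size under such a bound alone.

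We prove matching upper and lower bounds on its worst-case diameter, under the type of noise assumption made by HJL and with a known slope. Without a gap, the order is $(\log T)^{3/2}/T^2$. With a fixed gap, the diameter is $\rho^{(1+o(1))T/\log_2T}$, where $\rho$ is the mixing rate. The lower bounds come from pairs of markets that have different frontiers and exactly the same distribution of data. For a fixed gap, we also give an estimator that matches the oracle up to the resulting limit on $N$, which is almost exponential in $T$.

The main new tool is an estimator of polynomials of degree $k\asymp T/\log T$ in a firm's mean. Multiplying $k$ evenly spaced observations leaves a bias bound of order $\rho^{T/k}$. The polynomials we need amplify errors exponentially in $k$, so that approach stops near $k=\sqrt T$. We instead sample periods with signed weights, chosen so that subsamples of every size are well spread. Locating an endpoint with Chebyshev polynomials follows Carpentier et al. (2021). The Cantor-like spacing of blocks is from Merlevède, Peligrad and Rio (2009).

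Section 2 sets out the model, Section 3 states the results, and Section 4 gives the constructions for the upper bounds. Section 5 concludes. Proofs are in the Appendix.

# 2 Model and Identified Set

## 2.1 Production function

Log output is
$$y_{it}=\alpha_0+x_{it}'\beta_0+v_{it}-u_i,\qquad u_i\ge0,\tag{1}$$
for $i\le N$ and $t\le T$, with $\dim\beta_0$ fixed. The efficient firms form the set $\mathcal S=\{i:u_i=0\}$. Fix constants $c_\alpha,M,\bar\eta>0$, $\rho,\delta\in(0,1)$ and $q>2$, and put $\kappa=\log(1/\rho)$. Implicit constants depend only on these and on $\dim\beta_0$. The gap $\eta\in[0,\bar\eta]$ may vary with $T$.

**Assumption 1** For each firm, $Ev_{it}=0$ and $E|v_{it}|^q\le M^q$ for all $t$, and the strong mixing coefficients of $(v_{it})_{t\le T}$ satisfy $\alpha[k]\le c_\alpha\rho^k$ for $k\ge1$.

As in HJL, the noise need not be stationary or identically distributed across firms. They take $q\ge4$.

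We use the inequality of Davydov (1968): variables $f,f'$ determined by a past and a future $k$ periods apart satisfy $|\mathrm{Cov}(f,f')|\le12\,\alpha[k]^{1-1/p-1/p'}\|f\|_p\|f'\|_{p'}$. It yields a constant $\bar\sigma$ such that
$$\mathrm{Var}\Big(\sum_ta_tv_{it}\Big)\le\bar\sigma^2\sum_ta_t^2.\tag{2}$$

## 2.2 The identified set

To isolate the frontier, suppose for now that $\beta_0$ is known. Put $z_t=x_t'\beta_0-y_t=\mu-v_t$, where $\mu=u-\alpha_0$.

A *type* is a law $P$ of $(z_1,\dots,z_T)$ of this form, with noise satisfying Assumption 1. A *market* with *floor* $\vartheta=-\alpha_0$ and gap $\eta$ is a distribution $\Pi$ over types such that
$$\Pi(\mu=\vartheta)\ge\delta,\qquad\Pi(\mu=\vartheta\ \text{or}\ \mu\ge\vartheta+\eta)=1.$$
An unlimited number of firms reveals $\int P\,d\Pi(P)$. Two markets are *equivalent* if this law is the same for both. Define
$$W_T(\eta)=\sup\{|\vartheta-\vartheta'|:\ \vartheta,\vartheta'\text{ are floors of equivalent markets with gap }\eta\}.$$
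This is the worst-case diameter of the identified set for $\alpha_0$. It is nonincreasing in $\eta$.

# 3 Limits of Identification and Estimation

**Theorem 1** *Under Assumption 1, as $T\to\infty$:*

*(i) $W_T(0)\asymp(\log T)^{3/2}/T^2$.*

*(ii) Uniformly over $(\log T)^4/T^2\le\eta\le\bar\eta$,*
$$\log\frac1{W_T(\eta)}\asymp\frac T{\log T}\min\big\{1,\ \eta^{1/2}(\log T)^{1/4}\big\}.$$

*(iii) If $\eta\le\bar\eta$ and $\eta\sqrt{\log T}\to\infty$, then $W_T(\eta)=\rho^{(1+o(1))T/\log_2T}$.*

By (i), many efficient firms determine the frontier far more precisely than $T^{-1/2}$, even if other firms lie arbitrarily close to it. The logarithm is the price of serial dependence, since under independence our proof gives $O(T^{-2})$. By (iii), no fixed gap restores point identification. The exponent there depends only on the mixing rate. The lower bounds use bounded noise, so assuming more moments would not change the theorem.

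We now return to finite markets and an estimated slope.

**Assumption 2** (i) Firms are independent, the $u_i$ are nonrandom, $|\mathcal S|\ge\delta N$, and $u_i\ge\eta$ for $i\notin\mathcal S$. (ii) The mixing bound of Assumption 1 holds for $(x_{it},v_{it})_{t\le T}$, and $E\|x_{it}\|^q\le M^q$. (iii) An estimator with $\hat\beta-\beta_0=O_p((NT)^{-1/2})$ is available.

Estimators may use $\eta$ and the fixed constants. The oracle is $\hat\alpha_{\mathcal S}=|\mathcal S|^{-1}\sum_{i\in\mathcal S}(\bar y_i-\bar x_i'\hat\beta)$. HJL obtain their limit law for the frontier by reducing the LASSO estimator to this one.

**Theorem 2** *Suppose Assumptions 1 and 2 hold and $(N,T)\to\infty$.*

*(i) Fix $\delta'\in(\delta,1)$, and let $W'$ be $W_T(\eta)$ computed with share $\delta'$. Even if $\beta_0$ is known, and however fast $N$ grows,*
$$\liminf\ \inf_{\hat\alpha}\ \sup\ \Pr\big(|\hat\alpha-\alpha_0|\ge W'/3\big)\ge1/2,$$
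*where the supremum is over models satisfying the assumptions.*

*(ii) There is a constant $C$ such that, if $\beta_0$ is known and $\log N\ge CT/\log T$, some estimator has error $O_p((\log T)^{3/2}/T^2)$ with $\eta=0$.*

*(iii) If $\eta\sqrt{\log T}\to\infty$, then for each $\varepsilon\in(0,1/6)$ the estimator of Section 4.2 satisfies*
$$\hat\alpha-\hat\alpha_{\mathcal S}=o_p\big((NT)^{-1/2}\big)+O_p\big(\rho^{(1-6\varepsilon)T/\log_2T}\big).$$

Parts (i) and (iii), together with Theorem 1(iii), show exactly how far the growth condition of HJL can be relaxed.

**Corollary** *Under Assumptions 1 and 2 with fixed $\eta>0$, let $(N,T)\to\infty$ and $(\log N)(\log_2T)/T\to L\in[0,\infty]$. If $L<2\log(1/\rho)$, some estimator satisfies $\sqrt{NT}(\hat\alpha-\hat\alpha_{\mathcal S})\to0$ in probability. If $L>2\log(1/\rho)$, no estimator is uniformly $\sqrt{NT}$-consistent.*

# 4 Construction

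## 4.1 A statistic that needs no gap

Let $n\ge2$ be a power of two and $k=n/2$. *Dyadic intervals* are the sets obtained by repeatedly halving $\{1,\dots,n\}$. A set $B$ is *balanced* if $|B\cap I|\le1+4|B||I|/n$ for every dyadic interval $I$. To *thin* a set to size $j$ is to replace it by a uniformly chosen $j$-element subset. Thinning acts linearly on signed measures on sets.

**Lemma** *There are signed measures $\lambda_j$ on the $j$-element subsets of $\{1,\dots,n\}$, for $0\le j\le k$, with the following properties: (a) $\lambda_0(\emptyset)=1$, and thinning $\lambda_l$ to size $j\le l$ gives $\lambda_j$; (b) $\sum_B|\lambda_j(B)|\le144^j$; (c) $\lambda_j$ is supported on balanced sets.*

Write $\xi_B=\prod_{l\in B}\xi_l$. For $p(x)=\sum_{j\le k}p_jx^j$, define $\hat p(\xi)=\sum_jp_j\sum_B\lambda_j(B)\xi_B$. If $\xi_l=m+e_l$, expanding the products and using (a) gives
$$\hat p(\xi)=\sum_{j=0}^k\frac{p^{(j)}(m)}{j!}\sum_B\lambda_j(B)e_B.\tag{3}$$
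Thus noise terms are multiplied together only over balanced sets.

Let $A$ and $A'$ be large constants, and define $\sigma_0$ by $16e\sigma_0^2=e^{-A}$. Let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$. Given a trial floor $\vartheta$ and a number $g\in[0,1]$, compute the following from one firm's path.

1. An *array* consists of $n$ successive blocks of $\log_2n$ periods. For each dyadic interval $I$ of block indices with $|I|\ge2$, leave $\lceil A'(|I|+\log n)\rceil$ periods unused between its halves. Place two arrays and then period $T$, with at least $A'n$ unused periods between each and the next. This takes $O(n\log n)$ periods. Use the largest $n$ that fits, so that $n\asymp T/\log T$.

2. Subtract $\vartheta$ from each block mean of $z$ and divide by $s=\bar\sigma/(\sigma_0\sqrt{\log_2n})$. By (2), the results have mean $m=(\mu-\vartheta)/s$ and variance at most $\sigma_0^2$.

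3. In the first array, round each result randomly to an adjacent point of the grid $\{\pm((1+\sigma_0)^j-1):j\ge0\}$, independently and preserving its mean. Call the rounded values $\xi_1,\dots,\xi_n$. Let $\chi$ indicate that, for every $i\le n$, the $i$th largest $|\xi_l|$ is at most $3(n/i)^6$. Put $F_1=\hat p(\xi)\chi$, with $p(x)=\mathcal T_k(1+g-x)$.

4. Let $F_2$ indicate that at least half of the results in the second array are at most $3/2$. Put $F=F_1F_2$.

**Proposition** *There are constants $A,A',C_0$ such that the following hold for all large $T$, all $g\in[0,1]$ and every type with $m\ge0$.*

*(a) $|F|\le C_0^n$.*

*(b) If $m\le g$, then $EF\ge\mathcal T_k(1+g-m)/5$.*

*(c) If $m\ge g$, then $|EF|\le2$ and $m|EF|\le4$.*

*(d) $|E[F(z_T-\vartheta)/s]-mEF|\le1$, and $E|F(z_T-\vartheta)|$ is bounded over these types for each $T$.*

## 4.2 An estimator under a gap

1. Let $\tilde\alpha$ be the $\lceil\delta N/2\rceil$th largest of the values $\bar y_i-\bar x_i'\hat\beta$, and let $\tilde\beta=\hat\beta$. Round both, coordinatewise, to multiples of $T^{-1/2}$.

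2. Put $D=\lceil1/\varepsilon\rceil$ and $b=\lceil(\log_2T)/(\varepsilon\kappa)\rceil$. Form $D$ folds separated by $\ell=\lceil T/\sqrt{\log T}\rceil$ unused periods. Each fold has $K$ adjacent blocks of length $b$, with $K$ maximal, so $DKb\sim T$.

3. A block *passes* if its mean of $y_{it}-x_{it}'\tilde\beta$ is at least $\tilde\alpha-\eta/2$. A fold passes if at least $(1-\varepsilon)K$ of its blocks do. Let $w_{id}$ indicate that all of firm $i$'s folds other than $d$ pass.

4. With bars denoting fold means, report
$$\hat\alpha=\sum_{i,d}w_{id}(\bar y_{id}-\bar x_{id}'\hat\beta)\Big/\sum_{i,d}w_{id}.$$

Rounding the pilot estimates and splitting the sample are classical devices (e.g. Schick, 1986).

# 5 Conclusion

With many efficient firms and firm-specific, geometrically mixing noise, panel length sets a limit on precision that no number of firms can overcome. In the worst case, the limit has order $(\log T)^{3/2}/T^2$ without a gap and equals $\rho^{(1+o(1))T/\log_2T}$ with a fixed gap.

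Our examples use nonstationary noise whose law differs across firms, as HJL permit. We do not determine the limit under stationarity or a common noise law. The statistic of Section 4.1 has large constants and is intended to establish the rate rather than for applied use.

# A Appendix: Proofs

Throughout, $T$ is large. Auxiliary notation is local to each subsection.

We use two standard facts about Chebyshev polynomials. First, $\mathcal T_k(\cosh x)=\cosh kx$. Second, on $[-1,1]$ and for $j\le k$,
$$|\mathcal T_k^{(j)}|\le\mathcal T_k^{(j)}(1)=\prod_{i=0}^{j-1}\frac{k^2-i^2}{2i+1}.$$
For $x\ge1$, the ratio $\mathcal T_k^{(j)}(x)/(j!\,\mathcal T_k(x))$ is an elementary symmetric function of the reciprocal distances to the roots, so it is nonincreasing. Hence
$$\frac{|\mathcal T_k^{(j)}(x)|}{j!}\le\frac{(2k^2)^j}{(2j)!}\max\{1,\mathcal T_k(x)\}\qquad(x\ge-1).\tag{A.1}$$

## A.1 Lower bounds in Theorem 1

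The plan is to express the difference between two efficient types as a small signed combination of inefficient types.

Call a finite set of integers *porous* if each of its subsets $G$ with $|G|\ge2$ has two consecutive elements at distance at least $|G|-1$. Let $r(B)$ be the largest size of a porous subset of $B$. Then $r$ is monotone, $r(\emptyset)=0$, and $r=1$ on singletons.

**Lemma A.1** *(a) If $\max B_1+d\le\min B_2$ with $d\ge1$, then*
$$\min\{d+1,\ r(B_1)+r(B_2)\}\le r(B_1\cup B_2)\le r(B_1)+r(B_2).$$
*(b) $R=r(\{1,\dots,n\})$ is at most $(1+o(1))n/\log_2n$.*

**Proof** Subsets of porous sets are porous, which gives the upper bound in (a). For the lower bound, take porous subsets of $B_1$ and $B_2$ whose sizes add up to the stated minimum. A subset $G$ of their union that meets both has a spacing of at least $d\ge|G|-1$. So the union is porous.

For (b), put $\phi(G)=\operatorname{diam}G+|G|-1$. Split a porous $G$ at a spacing of at least $|G|-1$. Then $\phi(G)\ge\phi(G_1)+\phi(G_2)+|G|$. Induction and convexity of $x\log_2x$ give $\phi(G)\ge|G|\log_2|G|$. Thus $R(\log_2R-1)\le n$. ■

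We next specify a binary sequence through its moments, as in Shearer (1985) and Aaronson et al. (1989). Let $\Gamma_{\pi,\tau}$ be the signed measure on $\omega\in\{0,1\}^n$ with
$$\int\omega_B\,d\Gamma_{\pi,\tau}=\pi^{|B|}\tau^{r(B)}\quad\text{for all }B.$$
It is a polynomial of degree at most $n$ in $\pi$ and at most $R$ in $\tau$. Also, $\Gamma_{1,1}$ is the point mass at $(1,\dots,1)$.

**Lemma A.2** *Let $n\ge2$, $0\le\pi\le n^{-2}$ and $0\le\tau\le1$. Then $\Gamma_{\pi,\tau}$ is a probability. For $d\ge1$, the joint law of $(\omega_j)_{j\le l}$ and $(\omega_j)_{j\ge l+d}$ is within $\ell^1$ distance $4\tau^{d+1}/n$ of the product of its marginals.*

**Proof** By inclusion–exclusion and monotonicity of $r$, the mass at the indicator of $B$ is
$$\sum_{B'\supseteq B}(-1)^{|B'\setminus B|}\pi^{|B'|}\tau^{r(B')}\ge\pi^{|B|}\tau^{r(B)}\big(2-(1+\pi)^n\big)\ge0.$$
The total mass is the moment for $B=\emptyset$, which is one.

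Inclusion–exclusion also shows that a signed measure with moments $M_B$ has $\ell^1$ norm at most $\sum_B2^{|B|}|M_B|$. By Lemma A.1(a), the joint and product moments agree unless $r(B)\ge d+1$. In that case they differ by at most $\pi^{|B|}\tau^{d+1}$. The distance is therefore at most $((1+2\pi)^n-1)\tau^{d+1}\le4\tau^{d+1}/n$. ■

Rescale so that $M=2$. Let $P_\zeta$ be the product measure on $\{-1,1\}^T$ whose factors put mass $(1\pm\zeta)/2$ on $\pm1$. It is defined for complex $\zeta$, and is a type with mean $\zeta$ when $\zeta\in[-1,1]$.

Put $\bar u=\bar\eta+2$. Given $g\le\bar\eta+1$, let $\mathcal C$ be the set of types on $\{-1,1,\bar u\}^T$ with mean at least $g$. On the complex span of $\mathcal C$, which is finite-dimensional, define the norm
$$\|\nu\|_*=\inf\Big\{\sum_j|c_j|:\ \nu=\sum_jc_jP^{(j)},\ P^{(j)}\in\mathcal C\Big\},$$
where the sums are finite. For $0<h<1$, we claim that
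$$g\ge\eta+h\ \text{ and }\ \|P_h-P_0\|_*<1-\delta\quad\Longrightarrow\quad W_T(\eta)\ge h.\tag{A.2}$$
Indeed, taking real parts gives $\delta(P_h-P_0)=\sum c_jP^{(j)}$ with real $c_j$ and $\sum|c_j|<1-\delta$. Hence
$$\delta P_0+\sum c_j^+P^{(j)}=\delta P_h+\sum c_j^-P^{(j)}.$$
The two sides have the same mass, which is below one. Assign the remaining mass on each side to one common member of $\mathcal C$. This gives equivalent markets with floors $0$ and $h$.

**Lemma A.3** *For all complex $\zeta$, $P_\zeta$ lies in the span of $\mathcal C$ and $\|P_\zeta\|_*\le K_Te^{T|\zeta|^2}$. Here $K_T\ge1$ does not depend on $g$ or $\zeta$, and $\log K_T\le(1+o(1))\kappa T/\log_2T$.*

**Proof** Use $n=\lceil T/b\rceil$ blocks of length $b=\lceil(\log T)^3\rceil$, discarding periods beyond $T$ at the end. Let $Q$ be an exchangeable probability on $\{-1,1\}^b$. Draw $\omega$ from $\Gamma_{\pi,\tau}$, with $0\le\pi\le n^{-2}$ and $0\le\tau\le\rho^b$. Given $\omega$, generate the blocks independently. Block $j$ has law $Q$ if $\omega_j=1$, and is constant at $\bar u$ otherwise.

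We check that this law is in $\mathcal C$. Its mean is constant in $t$, because $Q$ is exchangeable and $E\omega_j=\pi\tau$. The mean is $\bar u-o(1)$, and the centered $q$th moment is $o(1)$.

For mixing, consider two periods $k$ apart whose block indices differ by $d$, so that $k<(d+1)b$. If $d\ge1$, Lemma A.2 bounds the mixing coefficient by $4\rho^{(d+1)b}/n$. If $d=0$, it is at most $\rho^b/n$, since the whole path is constant outside an event of that probability. Thus $\alpha[k]\le4\rho^k/n\le c_\alpha\rho^k$.

Now we extrapolate. Let $f$ be a vector-valued polynomial of degree at most $m$, let $0<x_0\le1$, and let $x$ be complex with $|x|\le1$. Lagrange interpolation writes $f(x)$ as a combination of the values $f(jx_0/m)$, $0\le j\le m$. The sum of the absolute coefficients is at most
$$\sum_j\frac{(2m/x_0)^m}{j!\,(m-j)!}\le(11/x_0)^m.$$
Apply this in $\pi$ and in $\tau$ to reach $(\pi,\tau)=(1,1)$. It gives
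$$\|Q^{\otimes n}\|_*\le(11n^2)^n(11\rho^{-b})^R=:K'.$$

The $b$-period version of $P_\zeta$ is exchangeable. Its $\ell^1$ norm is at most $e^{b|\zeta|^2/2}$, because $(|1+\zeta|+|1-\zeta|)/2\le(1+|\zeta|^2)^{1/2}$. Separating the positive and negative parts of its real and imaginary parts, we can write it as $e^{b|\zeta|^2/2}\sum_{l=1}^4w_lQ_l$. Here $|w_l|\le1$ and the $Q_l$ are exchangeable probabilities.

For $w\in[0,1]^4$, the tensor power $(\sum w_lQ_l)^{\otimes n}$ has norm at most $4^nK'$. Extrapolating in each $w_l$ costs a factor $11^n$. Since $nb\le2T$, the bound holds with $K_T=(4\cdot11^4)^nK'$. Finally, $n\log n=o(T/\log T)$, and $bR\le(1+o(1))T/\log_2T$ by Lemma A.1(b). ■

**Large gaps.** Take $g=\bar\eta+1$. For $0<h\le T^{-1/2}/2$, Cauchy's formula on $|\zeta|=T^{-1/2}$ gives $\|P_h-P_0\|_*\le2eh\sqrt TK_T$. By (A.2),
$$W_T(\eta)\ge W_T(\bar\eta)\ge\rho^{(1+o(1))T/\log_2T}.\tag{A.3}$$

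**Small gaps.** Put $k=\lceil T/\log T\rceil$, $r_0=(\log T)^{-1/2}$ and $a=c_0r_0$, for a small constant $c_0\le1/4$. Suppose $\eta\le a/2$, and set
$$g=\eta+\frac a{k^2},\qquad h=\frac{1-\delta}{30}\,\frac a{k^2}\,e^{-2k\sqrt{\eta/a}}.$$
Let $L_0,\dots,L_k$ be the Lagrange polynomials for the nodes $\mu_j=g+\frac a2(1-\cos(j\pi/k))$, where $\pi$ now has its usual meaning. The nodes lie in $[g,2a]$, so $P_{\mu_j}\in\mathcal C$.

On $(-\infty,g)$, the derivative $L_j'$ has sign $(-1)^{j+1}$. The polynomial $p(x)=\mathcal T_k(1+2(g-x)/a)$ satisfies $p(\mu_j)=(-1)^j$. Using (A.1),
$$\sum_j|L_j(h)-L_j(0)|=p(0)-p(h)\le\frac{2hk^2}a\,e^{2k\sqrt{g/a}}\le\frac{1-\delta}2.$$

For $x\in\{0,h\}$, Hermite's remainder formula is
$$P_x-\sum_jL_j(x)P_{\mu_j}=\frac1{2\pi\mathrm i}\oint_{|\zeta|=r_0}\Big(\prod_j\frac{x-\mu_j}{\zeta-\mu_j}\Big)\frac{P_\zeta}{\zeta-x}\,d\zeta.$$
By Lemma A.3, its norm is at most $2(4c_0)^{k+1}K_Te^k$. Since $\log K_T=O(k)$, this tends to zero if $c_0$ is small enough. So (A.2) applies, and
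$$W_T(\eta)\ge c\,\frac{(\log T)^{3/2}}{T^2}\exp\Big(-C\,\frac{T\sqrt\eta}{(\log T)^{3/4}}\Big).\tag{A.4}$$

Taking $\eta=0$ gives the lower bound in (i). In the range of (ii), the absolute value of the exponent in (A.4) is at least of order $(\log T)^{5/4}$, so it absorbs the prefactor. Using (A.3) for $\eta>a/2$ completes the lower bounds on $W_T$ in (ii) and (iii). ■

## A.2 The Lemma and Proposition of Section 4.1

**Proof of the Lemma** For a power of two $m\le k$, call an $m$-set *even* if it has at most one point in each dyadic interval of length $n/(2m)$. We construct $\lambda_m$ on even sets by doubling, starting from the point mass $\lambda_1$ at $\{1\}$.

Let $S$ be even, with size $m\le n/4$. Enlarge it to a set $\Omega$ of $3m$ points lying in distinct dyadic intervals of length $n/(4m)$. Every $2m$-subset of $\Omega$ is then even.

Index these subsets by their complements in $\Omega$. Thinning them to size $m$ then has matrix $\binom{2m}m^{-1}$ times the disjointness matrix of the $m$-subsets of $\Omega$. The latter is the adjacency matrix of a Kneser graph. It is symmetric, with eigenvalues $(-1)^l\binom{2m-l}{m-l}$ for $0\le l\le m$ (Lovász, 1979).

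These eigenvalues all have absolute value at least one. So some signed measure $c_S$ on the $2m$-subsets of $\Omega$ thins to the point mass at $S$, and
$$\|c_S\|_1\le\binom{3m}m^{1/2}\binom{2m}m\le12^m.$$
Put $\lambda_{2m}=\sum_S\lambda_m(S)c_S$. It thins to $\lambda_m$, and induction gives $\|\lambda_m\|_1\le12^m$.

Define all remaining $\lambda_j$ by thinning $\lambda_k$. This gives (a). For $j\ge1$, let $m$ be the power of two with $j\le m<2j$. Then $\lambda_j$ is a thinning of $\lambda_m$, which gives (b). Every $B$ in its support lies in an even $m$-set, so $|B\cap I|\le\max\{1,2m|I|/n\}$. This gives (c). ■

The next lemma compares the blocks of one array with independent blocks.

**Lemma A.4** *Let $X_l$ be a function of block $l$ and independent randomization, with values in an alphabet of size $\Lambda\le C_1\log n$. Let $X_l^*$ be independent variables with the same marginal laws. Fix $B\subseteq\{1,\dots,n\}$, and let $G$ be symmetric in the coordinates in $B$ and, separately, in those outside $B$. If $A'$ is large enough given $A$ and $C_1$, then*
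$$|EG(X)|\le2\max_{\mathcal A}\ n^{-A|\mathcal A|}e^{-A|V|}\max_{x_V}\big|EG(x_V,X^*_{V^c})\big|.$$
*Here $\mathcal A$ ranges over possibly empty families of disjoint dyadic intervals of length at least two, and $V$ is the union of $\mathcal A$.*

**Proof** For a dyadic interval $I$, count the occurrences of each letter in $I\cap B$ and in $I\setminus B$. This count vector takes at most $2^{|I|+2\Lambda}$ values. Let $\nu_I$ be its law.

If $I$ has halves $I'$ and $I''$, put $\Delta_I=\nu_I-\nu_{I'}*\nu_{I''}$. Apply the mixing bound to each pair of values of the two count vectors. For large $A'$,
$$\|\Delta_I\|_1\le2^{|I|+4\Lambda}c_\alpha\rho^{A'(|I|+\log n)}\le n^{-A-2}e^{-A|I|}.$$

Substitute $\nu_I=\Delta_I+\nu_{I'}*\nu_{I''}$ repeatedly. The law of the full count vector becomes a sum over $\mathcal A$. Each term is the convolution of the $\Delta_I$ for $I\in\mathcal A$ with the single-block laws outside $V$.

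The function $G$ depends only on the counts. So the term for $\mathcal A$ contributes at most $\prod_{I\in\mathcal A}\|\Delta_I\|_1\cdot\max_{x_V}|EG(x_V,X^*_{V^c})|$. To finish, note that $\sum_{\mathcal A}n^{-2|\mathcal A|}\le(1+n^{-2})^n\le2$. ■

We record one consequence. Suppose each block determines an event of probability at most $8\sigma_0^2i/n$. Then
$$\Pr(\text{at least }i\text{ of these events occur})\le2e^{-Ai/2}.\tag{A.5}$$
If $|V|\ge i/2$, the weight in Lemma A.4 gives this bound. Otherwise at least $i/2$ independent events must occur. By Chernoff's bound, that has probability at most $(16e\sigma_0^2)^{i/2}=e^{-Ai/2}$.

**Lemma A.5** *Let $0\le m\le2$ and $e_l=\xi_l-m$. For large $A$, and then large $A'$, we have $E\chi\ge1-10^{-3}$. Moreover, every balanced $B$ of size $1\le j\le k$ satisfies*
$$|E[e_B\chi]|\le\big(10^{-3}j^2/n^2\big)^j.$$

**Proof** The grid spacing at $x$ is at most $\sigma_0(1+|x|)$. Hence $Ee_l=0$ and $Ee_l^2\le5\sigma_0^2$. If $|\xi_l|>3(n/i)^6$, then $|e_l|>(n/i)^6$. By Chebyshev's inequality and (A.5), the $i$th constraint in $\chi$ fails with probability at most $2e^{-Ai/2}$. Summing over $i$ proves the first claim.

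Put $\theta=j/n\le1/2$ and $J=\lfloor\sqrt{jn}\rfloor\ge j$. Let $\chi_J$ impose only the constraints with $i\le J$. On $\{\chi_J=1\}$, every nonempty $B'$ with $|B'|\le J$ satisfies
$$|e_{B'}|\le\prod_{i\le|B'|}5(n/i)^6\le\Psi(|B'|),\qquad\Psi(x)=\big(5(en/x)^6\big)^x.\tag{A.6}$$
The function $\Psi$ is increasing on $(0,n]$ and at least one. In the rest of this proof, $C$ denotes absolute constants.

First, the remaining constraints contribute
$$|E[e_B(\chi_J-\chi)]|\le\Psi(j)\sum_{i>J}2e^{-Ai/2}\le4\big(C\theta^{-6}e^{-A/(2\sqrt\theta)}\big)^j.\tag{A.7}$$

Next apply Lemma A.4 to $G=e_B\chi_J$. Any value with $|\xi_l|>3n^6$ makes $G$ zero, so all such values can be merged into one letter. The alphabet then has $O(\log n)$ letters. There are two cases.

*Case 1: $|B\cap V|>j/10$.* Since $B$ is balanced, $|B\cap V|\le|\mathcal A|+4\theta|V|$. Also $n^{-1}\le\theta$ and $e^{-1}\le\theta^\theta$. The weight $n^{-A|\mathcal A|}e^{-A|V|}$ is therefore at most $\theta^{A|B\cap V|/4}$. The weighted term is at most
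$$\theta^{Aj/40}\Psi(j)\le\big(C\theta^{A/40-6}\big)^j.\tag{A.8}$$

*Case 2: $|B\cap V|\le j/10$.* Fix all coordinates outside $U=B\setminus V$. The function $f=e_{B\cap V}\chi_J$ is bounded by $\Psi(j/10)$. In each coordinate of $U$, it is constant on $[-\tau,\tau]$, where $\tau=3(n/J)^6\ge3\theta^{-3}$.

The coordinates in $U$ are now independent, and each $e_l$ has mean zero. Subtracting the constant value of $f$ shows that integrating against $e_l$ multiplies the supremum bound by at most
$$2E\big[|e_l|\mathbf 1\{|\xi_l|>\tau\}\big]\le30\sigma_0^2/\tau\le10\sigma_0^2\theta^3.$$
The constancy property persists in the other coordinates, so we can repeat this $|U|\ge9j/10$ times. The term is at most
$$\Psi(j/10)\,(10\sigma_0^2\theta^3)^{9j/10}\le\big(C\sigma_0^{9/5}\theta^{21/10}\big)^j.\tag{A.9}$$

For large $A$, each of the bases in (A.7)–(A.9) is at most $\theta^2/6000$, uniformly over $\theta\le1/2$. Thus $|E[e_B\chi]|\le6(\theta^2/6000)^j\le(10^{-3}\theta^2)^j$. ■

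**Proof of the Proposition** All roots of $p$ are positive, so $\sum|p_j|=p(-1)\le6^k$. Part (b) of the Lemma and (A.6) with $J=n$ give $|F_1|\le6^k144^k\Psi(n)$. This proves (a), with an absolute constant $C_0$.

Suppose $0\le m\le2$. By (A.1), $|p^{(j)}(m)|/j!\le(n/j)^{2j}\max\{1,p(m)\}$ for $j\ge1$. Combining (3), the Lemma and Lemma A.5 gives
$$|EF_1-p(m)|\le\max\{1,p(m)\}\Big(10^{-3}+\sum_{j\ge1}0.144^j\Big)\le\tfrac12\max\{1,p(m)\}.$$
The arrays are at least $A'n$ periods apart, so $EF=EF_1\,EF_2+o(1)$ for large $A'$. If $m\le1$, the inequalities of Chebyshev and Markov give $EF_2\ge1-8\sigma_0^2\ge1/2$. This proves (b), and proves (c) for $m\le2$.

If $m>2$, each result in the second array is at most $3/2$ with probability at most $16\sigma_0^2/m^2$. Markov's inequality and (A.5) give
$$EF_2\le\min\{32\sigma_0^2/m^2,\ 2e^{-An/4}\}.$$
Taking the geometric mean gives $mE|F|\le8\sigma_0C_0^ne^{-An/8}$, which tends to zero for large $A$. This completes (c).

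Finally, Davydov's inequality gives $|\mathrm{Cov}(F,z_T)|\le CC_0^n\rho^{A'n(1-1/q)}=o(s)$ for large $A'$. Also $E|F(z_T-\vartheta)|\le smE|F|+MC_0^n$, which is bounded over types. This proves (d). ■

## A.3 Upper bounds in Theorem 1(i) and (ii)

Take two equivalent markets, translated so that their floors are $0$ and $hs>0$. Use the trial floor $0$. All types in both markets then have $m\ge0$.

First set $g=\min\{h,1\}$. By the Proposition, the mean of $F$ is at least $\delta\,\mathcal T_k(1+g)/5-2$ in the first market and at most $2$ in the second. These means are equal, so
$$1+k^2g\le\mathcal T_k(1+g)\le20/\delta.$$
For large $T$, this forces $h\le20/(\delta k^2)$. Since $s\asymp(\log T)^{-1/2}$ and $k\asymp T/\log T$, part (i) follows.

For (ii), set $g=\min\{\eta/s,1\}$. In the stated range of $\eta$, the bound just proved gives $h\le g/2$. The mean of $Fz_T/s$ is at most $5$ in the first market. In the second it is at least $\delta h\,\mathcal T_k(1+g/2)/5-5$. Hence
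$$h\le\frac{50}{\delta\,\mathcal T_k(1+g/2)}\le\frac{100}\delta\,e^{-k\sqrt g/2},$$
which proves (ii). ■

Under serial independence, every $\Delta_I$ in Lemma A.4 is zero. We may then use one-period blocks and no unused periods, so that $n\asymp T$ and $s\asymp1$. The same proof gives the bound $O(T^{-2})$ mentioned in Section 3.

## A.4 Theorem 2 and the upper bound in Theorem 1(iii)

**Proof of Theorem 2(i)** Take equivalent markets with share $\delta'$ whose floors differ by more than $2W'/3$. Draw the $N$ types independently from either market. Add regressors that are i.i.d. and independent of everything else.

The data have the same law in both cases. So in one of them the error is at least $W'/3$ with probability at least $1/2$. With probability tending to one, the drawn types satisfy $|\mathcal S|\ge\delta N$. Conditioning on the types proves the claim. ■

**The pilot estimate.** By (2), Assumption 2 and Markov's inequality, for large $C$ the following holds with probability arbitrarily close to one: fewer than $\delta N/3$ firms have $|\bar v_i-\bar x_i'(\hat\beta-\beta_0)|>C/\sqrt T$. Hence $\tilde\alpha-\alpha_0=O_p(T^{-1/2})$.

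**Proof of Theorem 2(ii)** Put $g=60/(\delta k^2)$. Consider trial floors that are multiples of $gs/2$ and at least $-\tilde\alpha-1$. Estimate the floor by the smallest one at which the cross-sectional average of $F$ exceeds $3$.

If a trial floor is at least $gs$ below the true floor, the expectation of this average is at most $2$. If it is between $0$ and $gs/2$ below, the expectation is at least $\delta(1+k^2g/2)/5-2\ge4$.

There are $O(T^2)$ lattice points within distance $2$ below the true floor, and each average has variance at most $C_0^{2n}/N$. If $\log N\ge CT/\log T$ with $C$ large, all these averages are within $1/2$ of their expectations with probability tending to one. The error is then at most $gs\asymp(\log T)^{3/2}/T^2$. ■

**Lemma A.6** *Suppose each block of a fold in Section 4.2 determines an event, and the probabilities of these events tend to zero uniformly. For large $T$, the probability that at least $(1-\varepsilon)K$ of them occur is at most $\rho^{(1-3\varepsilon)Kb/\log_2T}$.*

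**Proof** Put $r=(1-2\varepsilon)\kappa Kb/\log_2T\le2K/\varepsilon$. Write $r=2^Jx$, with $J$ an integer and $6/\varepsilon^2\le x<12/\varepsilon^2$. For large $T$, we have $0\le J\le\log_2T$ and $c_\alpha\rho^b\le1/4$, and each event has probability at most $e^{-x}/2$.

Define $k_0=1$ and $k_j=2k_{j-1}+d_j$, where $d_j=\lceil2^jx/(\kappa b)\rceil+1$. We claim that any $k_j$ of the events occur together with probability at most $\frac12e^{-2^jx}$. The first $k_{j-1}$ and the last $k_{j-1}$ of them are at least $d_jb$ periods apart. By induction, the probability is at most
$$\tfrac14e^{-2^jx}+c_\alpha\rho^{d_jb}\le\tfrac12e^{-2^jx}.$$

Moreover,
$$k_J\le3\cdot2^J+\frac{Jr}{\kappa b}\le\varepsilon K+(1-2\varepsilon)K.$$
A union bound over at most $2^K\le\exp(\varepsilon\kappa Kb/\log_2T)$ sets of blocks finishes the proof. ■

**Proof of Theorem 2(iii)** Constants here may depend on $\varepsilon$. With probability arbitrarily close to one, $(\tilde\alpha,\tilde\beta)$ takes one of a bounded number of nonrandom values, each within $O(T^{-1/2})$ of $(\alpha_0,\beta_0)$. It is therefore enough to treat it as nonrandom. The weights are then independent across firms. Put $\varrho=\rho^{(1-6\varepsilon)T/\log_2T}$.

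A block mean of $y_{it}-x_{it}'\tilde\beta-\tilde\alpha$ equals $-u_i$ plus an error with second moment $O(1/b)$, and $b\eta^2\to\infty$. For $i\in\mathcal S$, Markov's inequality therefore gives $Ew_{id}\to1$ uniformly.

For $i\notin\mathcal S$, a block passes with probability at most $C/(bu_i^2)=o(1)$. By Lemma A.6 and Markov's inequality, a fold passes with probability at most
$$\pi_i=\min\big\{\rho^{(1-4\varepsilon)T/(D\log_2T)},\ C/u_i^2\big\}.$$
Since folds are $\ell$ periods apart,
$$Ew_{id}\le\min\{\pi_i,\ \pi_i^{D-1}+C\rho^\ell\}\le\pi_i^{D-1}+C(\pi_i\rho^\ell)^{1/2}.$$
Because $(1+u_i)\sqrt{\pi_i}\le C$, it follows that $(1+u_i)Ew_{id}=O(\varrho)$.

The weight $w_{id}$ is a product of an indicator determined before fold $d$ and one determined after it. Let $f$ be a function of fold $d$ with bounded $L^{q/2}$ norm. Applying Davydov's inequality on each side gives
$$E[w_{id}f]=Ew_{id}\,Ef+O(\rho^{\ell(1-2/q)})=Ew_{id}\,Ef+o(\varrho).\tag{A.10}$$

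Now write
$$\hat\alpha-\alpha_0=\frac{(ND)^{-1}\sum_{i,d}w_{id}\big(\bar v_{id}-u_i-\bar x_{id}'(\hat\beta-\beta_0)\big)}{(ND)^{-1}\sum_{i,d}w_{id}}.$$
The denominator is $|\mathcal S|/N+o_p(1)$. We treat the numerator in three parts.

- By (A.10) with $f=|\bar v_{id}|$, the terms $w_{id}(\bar v_{id}-u_i)$ with $i\notin\mathcal S$ contribute $O_p(\varrho)$.

- Apply (A.10) with $f=\bar v_{id}$ and $f=\bar v_{id}^2$. Then $(ND)^{-1}\sum_{i\in\mathcal S,d}(1-w_{id})\bar v_{id}$ has mean $o(\varrho)$ and variance $o(1/(NT))$. By (2), $D^{-1}\sum_d\bar v_{id}-\bar v_i$ has mean zero and variance $o(1/T)$. So the noise of efficient firms contributes $N^{-1}\sum_{i\in\mathcal S}\bar v_i+o_p((NT)^{-1/2})+o(\varrho)$.

- By Cauchy–Schwarz, $(ND)^{-1}\sum_{i,d}w_{id}\bar x_{id}=N^{-1}\sum_{i\in\mathcal S}\bar x_i+o_p(1)$.

The numerator is therefore
$$\frac{|\mathcal S|}N(\hat\alpha_{\mathcal S}-\alpha_0)+o_p((NT)^{-1/2})+O_p(\varrho).$$
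Since $\hat\alpha_{\mathcal S}-\alpha_0=O_p((NT)^{-1/2})$, the result follows. ■

**Upper bound in Theorem 1(iii)** Draw $N=\lceil e^T\rceil$ firms from a market. Apply the estimator of Section 4.2 without regressors and with share $\delta/2$. The bounds just proved are uniform over the drawn types that have at least this share of efficient firms. So the error is at most $\rho^{(1-7\varepsilon)T/\log_2T}$ with probability tending to one, uniformly over markets.

The estimator has the same law in equivalent markets. Their floors therefore differ by at most twice this bound. Since $\varepsilon$ is arbitrary, this matches (A.3) and completes the proof of Theorem 1. ■
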